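# Graph Memory without Alignment: Optimal Euclidean Embeddings of Orbit Spaces via Retrieval Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A dense associative memory compares vectors, so storing unlabeled graphs in one requires an encoder that ignores node order. We determine how much geometry such an encoder can preserve. Our main theorem states that the quotient of a Euclidean space by any finite orthogonal group $\Gamma$ embeds into Hilbert space with distortion $O(\sqrt{\log|\Gamma|})$. This order is optimal, and the dimension-free bounds previously known to us are polynomial in $|\Gamma|$. The embedding stores the orbit of its input in a log-sum-exp memory and weights each temperature by the retrieval error of that memory. For unlabeled weighted graphs on $n$ nodes it has distortion $O(\sqrt{n\log n})$, and we prove that $\Omega(\sqrt n)$ is necessary even for simple graphs. We also show that an attention-based memory distinguishing graph distances that differ by a factor $c\ge2$ needs width $\exp(\Omega(n/c^2))$, whatever its encoders, and that width $O(n^2)\exp(O(n\log n/c^2))$ suffices.

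## 1 Introduction

Associative memories recover a stored pattern from a corrupted query [Hopfield, 1982]. Dense associative memories (DAMs) do so for exponentially many vectors, and their retrieval rule is the attention mechanism [Krotov and Hopfield, 2016; Ramsauer et al., 2021].

Shi [2026] introduced a DAM for graphs, which compares Laplacians through their Dirichlet energies. That work contrasts its model with a Euclidean DAM on vectorized Laplacians. Both models need all graphs to be aligned on one node set, and unknown node correspondence is left open.

The usual way to remove alignment is to pass each graph through a permutation-invariant encoder, such as a graph neural network. Retrieval then depends on the distortion of the encoder. A corrupted graph must stay close to its source, while different graphs must stay apart. This leads to the question of this paper:

> *How faithfully can a vector-valued memory represent graphs whose node labels are unknown?*

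This is a case of a central problem of bi-Lipschitz invariant theory: embed the orbit space $V/\Gamma$ into Hilbert space with the least distortion [Cahill et al., 2024; Blum-Smith et al., 2025]. To our knowledge, the best general bounds are polynomial in $|\Gamma|$ [Cahill et al., 2025; Mixon and Qaddura, 2022] or at least exponential in $\dim V$ [Eriksson-Bique, 2018]. For weighted graphs they give $n^{O(n)}$. Our contributions are as follows.

- We prove that $V/\Gamma$ embeds with distortion $O(\sqrt{\log|\Gamma|})$ for every nontrivial finite orthogonal group, in every dimension. As a bound in terms of $|\Gamma|$, this is sharp up to the constant.
- We place the distortion of unlabeled graphs between $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$. The upper bound yields a memory for arbitrary unaligned graphs.
- We determine the width that a vector-valued memory needs for a given resolution, up to a factor $\log n$ in the exponent and a polynomial prefactor. Constant resolution requires exponential width.

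**Notations.** We write $\|\cdot\|$ for Euclidean and Hilbert norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $t_+=\max(t,0)$. The vector $Z$ is standard Gaussian, and $\varphi_\sigma$ is the density of $\sigma Z$. The symbols $C,c_0$ denote positive absolute constants. A map has *distortion* at most $D$ if, after rescaling, it multiplies every distance by a factor in $[1,D]$.

## 2 Associative Memories on Unlabeled Graphs

### 2.1 Dirichlet energy without alignment

A weighted graph $G$ on $n$ nodes has Laplacian $L_G$ and Dirichlet energy $\mathcal E_G(f)=f^\top L_Gf$. For a standard Gaussian signal $f$,
$$\operatorname{Var}\big(\mathcal E_G(f)-\mathcal E_{G'}(f)\big)=2\|L_G-L_{G'}\|_{\rm F}^2 .$$
Let $\Gamma\le S_n$ be the group of relabelings that cannot be ruled out. Thus $\Gamma=S_n$ when nothing is known, and $\Gamma$ is smaller when node attributes give partial information. Define
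$$d_\Gamma(G,G')=\min_{\pi\in\Gamma}\|L_G-P_\pi L_{G'}P_\pi^\top\|_{\rm F},$$
where $P_\pi$ is the permutation matrix. This is the geometry of the Euclidean DAM in Shi [2026] with the node order removed.

More generally, let a finite group $\Gamma$ act orthogonally on a finite-dimensional Euclidean space $V$. The orbit space $V/\Gamma$ carries the metric
$$d_\Gamma(x,y)=\min_{g\in\Gamma}\|x-gy\|.$$

### 2.2 Energy functions on orbits

Given $x\in V$, consider the log-sum-exp memory that stores all the points $gx$, at inverse temperature $1/(2\sigma^2)$. Its Gibbs density and retrieval operator are
$$p_{x,\sigma}(z)=\frac1{|\Gamma|}\sum_{g}\varphi_\sigma(z-gx),\qquad 
T_{x,\sigma}(z)=\frac{\sum_g\varphi_\sigma(z-gx)\,gx}{\sum_g\varphi_\sigma(z-gx)}=z+\sigma^2\nabla\log p_{x,\sigma}(z).$$
We use three quantities attached to this memory:
$$m(x,\sigma)=\mathbb E\|T_{x,\sigma}(x+\sigma Z)-x\|^2,\qquad h(x,\sigma)=I(g;\,gx+\sigma Z),\qquad \psi_\sigma(x)=\sqrt{p_{x,\sigma}} .$$
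The first is the one-step retrieval error. The second is a mutual information, with $g$ uniform in $\Gamma$, so $0\le h\le\log|\Gamma|$. The third is a unit vector in $L^2(V)$. All three depend only on the orbit of $x$.

### 2.3 Euclidean embedding

Each feature $\sigma\psi_\sigma$ is Lipschitz, but it is useful only on a limited range of distances. Using every $\sigma$ with equal weight would make the Lipschitz constant infinite. We therefore weight each temperature by the information about $g$ lost near it. This loss is an integral of the retrieval error, and it totals at most $\log|\Gamma|$.

Let $\mathcal D=\{2^j:j\in\mathbb Z\}$ and $\varepsilon=2^{-14}$. For a subgroup $H$, let $P_H=|H|^{-1}\sum_{g\in H}g$ be the orthogonal projection onto its fixed space. Define
$$W_\sigma(x)=h(x,\sigma)-h(x,2^{11}\sigma),\qquad a_\sigma(x)=\Big(\sqrt{W_\sigma(x)}-\frac\varepsilon4\Big)_+,$$
$$F(x)=\Big(P_\Gamma x,\ \big(\sigma\,a_\sigma(x)\,\psi_\sigma(x)\big)_{\sigma\in\mathcal D}\Big),\qquad \Phi=\frac{500}{\varepsilon}F. \tag{1}$$
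The map $\Phi$ is $\Gamma$-invariant and takes values in the Hilbert space $V\oplus\bigoplus_{\sigma\in\mathcal D}L^2(V)$.

## 3 Embedding and Retrieval Guarantees

### 3.1 Optimal distortion

**Theorem 3.1 (Embedding of orbit spaces).** *Let a finite group $\Gamma$ with $|\Gamma|\ge2$ act orthogonally on $V$. For all $x,y\in V$,*
$$d_\Gamma(x,y)\le\|\Phi(x)-\Phi(y)\|\le C\sqrt{\log|\Gamma|}\;d_\Gamma(x,y).$$

For the lower bounds, split the $n$ nodes into blocks of size four, with at most one smaller block. Let $\Gamma_0$ be the group of permutations that preserve every block.

**Theorem 3.2 (Distortion of graph space).** *Let $n$ be sufficiently large and $\Gamma_0\le\Gamma\le S_n$. Every embedding of the simple graphs on $n$ nodes, with the metric $d_\Gamma$, into Hilbert space has distortion at least $c_0\sqrt n$.*

**Remark 3.1.** Since $\log|\Gamma_0|=O(n)$, the two theorems match for $\Gamma_0$. Hence the order in Theorem 3.1 cannot be improved. For $\Gamma=S_n$, the optimal distortion lies between $c_0\sqrt n$ and $C\sqrt{n\log n}$, for both simple and weighted graphs.

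**Remark 3.2.** The bound in Theorem 3.1 does not depend on $V$. The estimate $O(\sqrt{n\log n})$ therefore also covers directed graphs, hypergraphs, vector-valued attributes, and $n$-point clouds under the 2-Wasserstein distance. Graphs of different sizes can be padded with isolated nodes. For graphs with $b$-bit weights, the Johnson–Lindenstrauss lemma reduces $\Phi$ to $O(bn^2)$ coordinates at the cost of a constant factor.

### 3.2 Retrieval guarantees

For stored graphs $G_1,\dots,G_N$ and a query $q$, define the Gibbs weights
$$w_j(q)\propto\exp\{-\beta\|\Phi(L_q)-\Phi(L_{G_j})\|^2\},\qquad \sum_jw_j(q)=1 .$$
Let $\lambda(G)$ be the sorted vector of Laplacian eigenvalues, and let $D=C\sqrt{\log|\Gamma|}$ be the bound in Theorem 3.1.

**Corollary 3.3 (One-step retrieval without alignment).** *Suppose the stored graphs have pairwise distances at least $\Delta>0$, and let $\beta\ge\Delta^{-2}$. If $d_\Gamma(q,G_i)\le\Delta/(4D)$, then*
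$$1-w_i(q)\le Ne^{-\beta\Delta^2/2},\qquad 
\Big\|\sum_jw_j(q)\Phi(L_{G_j})-\Phi(L_{G_i})\Big\|\le N\Delta e^{-\beta\Delta^2/2}.$$
*The second bound also holds for $\|\sum_jw_j(q)\lambda(G_j)-\lambda(G_i)\|$.*

The stored graphs and the corruption are arbitrary. The same encoder serves all databases and all separations $\Delta$.

### 3.3 Width of vector-valued memories

A memory might rank graphs correctly without preserving their distances. We next bound the size of any such memory.

**Definition 3.1 (Resolution and width).** Let $u,v$ be $\Gamma$-invariant maps from simple graphs on $n$ nodes to $\mathbb R^M$, the query and key encoders. They have *resolution* $(r,c)$ if
$$\langle u(q),v(G)\rangle>\langle u(q),v(G')\rangle\quad\text{whenever}\quad d_\Gamma(q,G)\le r\ \text{ and }\ d_\Gamma(q,G')>cr .$$
Let $M_\Gamma(n,c)$ be the least $M$ such that, for each $r>0$, some pair of encoders has resolution $(r,c)$.

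This condition is necessary for reliable retrieval with fixed encoders. If it fails, softmax attention on the database $\{G,G'\}$ gives the distant graph at least half the weight, at every temperature. Scores given by negative squared distances are covered by adding one coordinate.

**Theorem 3.4 (Width–resolution trade-off).** *Let $n$ be sufficiently large, $\Gamma_0\le\Gamma\le S_n$ and $c>1$. Then*
$$c_0\exp(c_0n/c^2)\le M_\Gamma(n,c)\le Cn^2\,(2|\Gamma|)^{2/(c^2-1)} .$$

**Remark 3.3.** With aligned nodes, width $n^2+1$ ranks all distances exactly. Without alignment, polynomial width forces $c=\Omega(\sqrt{n/\log n})$. This order is attained when $\log|\Gamma|=O(n)$, and $c=\sqrt n$ is attained for $S_n$. The lower bound assumes nothing about the continuity, precision or computability of the encoders. The proof also applies to graph edit distance, with $c^2$ replaced by $c$.

## 4 Conclusion and Limitations

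Taking the quotient by a finite symmetry group costs a factor $O(\sqrt{\log|\Gamma|})$ in Euclidean distortion, and this order is attained. For unlabeled graphs the cost is $\sqrt n$ up to a logarithmic factor. A vector-valued memory can reduce its resolution factor to a constant only at exponential width.

Three limitations remain. For the full group $S_n$, our distortion bounds differ by $\sqrt{\log n}$. The embedding is explicit, but we do not claim that it is efficiently computable: deciding equality of its outputs is graph isomorphism. Finally, we use the mean-square Dirichlet discrepancy. For the worst-case discrepancy of Shi [2026], which is the operator norm, Theorem 3.1 gives distortion $O(n\sqrt{\log n})$ by comparison of norms, and we do not know the optimal order.

## Appendix A. Related Work

**Associative memories and graph comparison.** Shi [2026] proves storage and retrieval guarantees for aligned random graphs. Pairwise matching is an alternative to invariant encoders; see Ding and Li [2025] for correlated random graphs and Dahan et al. [2026] for additive approximation of edit distance. Liu et al. [2026] study embeddings of edit distance on the special class of cluster graphs. Weller et al. [2025] use sign-rank to study the limits of embedding-based retrieval.

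**Bi-Lipschitz invariants.** Eriksson-Bique [2018] embeds flat orbifolds with distortion depending only on the dimension. Max filtering gives dimension-free bounds polynomial in $|\Gamma|$ [Cahill et al., 2025; Mixon and Qaddura, 2022]. Blum-Smith et al. [2025] estimate the distortion of many orbit spaces and study the worst case over the representations of a given group.

**Sources of the upper bound.** Gaussian features at several scales were used for flat tori by Haviv and Regev [2013] and Agarwal et al. [2020]. Weighting scales by a telescoping local quantity is the idea of measured descent [Krauthgamer et al., 2005]. The derivative of $h$ in $\sigma$ is the I-MMSE identity [Guo et al., 2005], and (4) below is a de Bruijn-type identity. What we add is the use of retrieval error as the weight, Lemma B.2(b), which shows that this weight compensates for the contraction of the Gaussian features, and the treatment of scales with small retrieval error.

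**Sources of the lower bounds.** The Fourier argument for a cube modulo a code is due to Khot and Naor [2006], and it already gives $\Omega(\sqrt{\log|\Gamma|})$ for suitable groups of sign changes. We realize such a quotient by simple graphs of linear size. The construction combines parity gadgets in the style of Cai, Fürer and Immerman [1992] with the asymmetry of random graphs [Erdős and Rényi, 1963]; O'Donnell et al. [2014] use related robust gadgets. The width bound applies the method of Forster [2002], allowing a few exceptional entries as in Razborov and Sherstov [2010].

## Appendix B. Proofs

### B.1 Proof of Theorem 3.1

The proof has three parts:

- We relate the retrieval error to information and to distances.
- We bound the Lipschitz constant of $F$ by a telescoping sum.
- We find, for each pair of orbits, one coordinate of $F$ that separates them.

Write
$$\mu(x,\sigma)=\frac{\sqrt{m(x,\sigma)}}{\sigma},\qquad A_\sigma(x,y)=\langle\psi_\sigma(x),\psi_\sigma(y)\rangle .$$
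The retrieval operator is equivariant: $T_{x,\sigma}(gz)=gT_{x,\sigma}(z)$. Hence
$$\mathbb E\|T_{x,\sigma}(gx+\sigma Z)-gx\|^2=m(x,\sigma)\quad\text{for every }g\in\Gamma. \tag{2}$$
All densities below are finite Gaussian mixtures. Their logarithms grow at most quadratically and their scores at most linearly, which justifies differentiating under the integral and integrating by parts.

#### Part 1. Three lemmas

**Lemma B.1.** *The error $m(x,\sigma)$ is nondecreasing in $\sigma$, and*
$$\|\nabla_xh(x,\sigma)\|\le\frac{\mu(x,\sigma)}\sigma,\qquad \partial_\sigma h(x,\sigma)=-\frac{m(x,\sigma)}{\sigma^3},\qquad h(x,\sigma)-h(x,2\sigma)\ge\frac38\,\mu(x,\sigma)^2 .$$

*Proof.* Let $g$ be uniform, $Y=gx+\sigma Z$, $p=p_{x,\sigma}$ and $T=T_{x,\sigma}$. Then $T(Y)=\mathbb E[gx\mid Y]$. By (2), $m$ is the minimum mean-square error for estimating $gx$ from $Y$. Adding independent noise cannot decrease it.

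Up to a term independent of $x$, we have $h=-\int p\log p$. Differentiating in a direction $v$ and integrating by parts gives
$$\langle\nabla_xh,v\rangle=-\mathbb E\langle gv,\nabla\log p(Y)\rangle=\sigma^{-2}\,\mathbb E\langle gv,\,gx-T(Y)\rangle ,$$
where we used that $Z$ is independent of $g$. Cauchy–Schwarz gives the gradient bound.

For $v=x$, the right side equals $m/\sigma^2$, because $\mathbb E\langle T(Y),gx-T(Y)\rangle=0$. Since $h(x,\sigma)=h(x/\sigma,1)$, we get $\sigma\partial_\sigma h=-\langle\nabla_xh,x\rangle=-m/\sigma^2$. The last claim follows from the monotonicity of $m$ and $\int_\sigma^{2\sigma}s^{-3}ds=3/(8\sigma^2)$. ∎

In particular, $W_\sigma\ge0$ and
$$a_\sigma(x)\ge\tfrac12\mu(x,s)-\tfrac14\varepsilon\qquad\text{for all }s\in[\sigma,2^{10}\sigma]. \tag{3}$$

Part (b) of the next lemma is the main step. It says that if noise makes two distant orbits look alike, then at least one of them has a large retrieval error.

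**Lemma B.2.** *Let $\delta=d_\Gamma(x,y)$.*

*(a) We have $e^{-\delta^2/(8\sigma^2)}\le A_\sigma(x,y)\le|\Gamma|\,e^{-\delta^2/(8\sigma^2)}$. Consequently $\|\psi_\sigma(x)-\psi_\sigma(y)\|\le\delta/(2\sigma)$.*

*(b) If $A_\sigma(x,y)\ge1/2$, then $\delta\le2\sqrt{m(x,2\sigma)}+2\sqrt{m(y,2\sigma)}+6\sigma$.*

*Proof.* (a) Choose representatives with $\|x-y\|=\delta$. For nonnegative numbers $b_g,b'_g$,
$$\sum_g\sqrt{b_gb'_g}\le\Big(\sum_gb_g\sum_gb'_g\Big)^{1/2}\le\sum_{g,g'}\sqrt{b_gb'_{g'}}.$$
Apply this to $b_g=\varphi_\sigma(z-gx)$ and $b'_g=\varphi_\sigma(z-gy)$, and use
$$\int\sqrt{\varphi_\sigma(z-x')\varphi_\sigma(z-y')}\,dz=e^{-\|x'-y'\|^2/(8\sigma^2)}.$$
The consequence follows from $\|\psi_\sigma(x)-\psi_\sigma(y)\|^2=2-2A_\sigma(x,y)$.

(b) For $t>0$, put $U=\psi_{\sqrt t}(x)$, $U'=\psi_{\sqrt t}(y)$, $T=T_{x,\sqrt t}$ and $T'=T_{y,\sqrt t}$. The density $U^2$ solves the heat equation, so
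$$\partial_tU=\frac12\Delta U+\frac{\|\nabla U\|^2}{2U},$$
and likewise for $U'$. Integration by parts gives
$$\frac d{dt}\int UU'=\frac12\int UU'\,\|\nabla\log U-\nabla\log U'\|^2=\frac1{8t^2}\int UU'\,\|T-T'\|^2. \tag{4}$$
Thus $\int UU'$ is nondecreasing, and it stays in $[1/2,1]$ for $t\in[\sigma^2,2\sigma^2]$. The integral of $1/(8t^2)$ over this interval is $1/(16\sigma^2)$. Hence some $t$ in the interval satisfies
$$\int UU'\|T-T'\|^2\le8\sigma^2 .$$

Fix this $t$. For every $z$,
$$\delta\le\operatorname{dist}(T(z),\Gamma x)+\|T(z)-T'(z)\|+\operatorname{dist}(T'(z),\Gamma y).$$
Integrate against $UU'$. By Cauchy–Schwarz and (2), the first term contributes at most
$$\Big(\int U^2\operatorname{dist}(T,\Gamma x)^2\Big)^{1/2}\le\sqrt{m(x,\sqrt t)}\le\sqrt{m(x,2\sigma)}.$$
The third term is bounded in the same way, and the middle term contributes at most $\sqrt8\,\sigma$. The left side contributes at least $\delta/2$. Since $2\sqrt8<6$, the claim follows. ∎

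**Lemma B.3.** *If $\|gx-x\|\le\sigma$, then $\|gx-x\|\le3\sigma\mu(x,\sigma)$.*

*Proof.* For every $z$,
$$\|gx-x\|\le\|T_{x,\sigma}(z)-x\|+\|T_{x,\sigma}(z)-gx\| .$$
Integrate against $\sqrt{\varphi_\sigma(z-x)\varphi_\sigma(z-gx)}$, whose mass is at least $e^{-1/8}>2/3$. By Cauchy–Schwarz and (2), each term on the right contributes at most $\sqrt{m(x,\sigma)}$. ∎

#### Part 2. The upper bound

Since $0\le h\le\log|\Gamma|$, Lemma B.1 and telescoping give, for every $x$,
$$\sum_{\sigma\in\mathcal D}W_\sigma(x)\le11\log|\Gamma|,\qquad\sum_{\sigma\in\mathcal D}\mu(x,\sigma)^2\le\frac83\log|\Gamma|. \tag{5}$$
In particular, only finitely many $a_\sigma(x)$ are nonzero, so $F(x)$ is well defined.

Let $x$ move along a segment at unit speed, and denote derivatives by a dot. Every coordinate of $F$ is Lipschitz on the segment. The function $W\mapsto(\sqrt W-\varepsilon/4)_+$ is $(2/\varepsilon)$-Lipschitz. By Lemmas B.1 and B.2(a), almost everywhere,
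$$\sigma|\dot a_\sigma|\le\frac2\varepsilon\big(\mu(x,\sigma)+\mu(x,2^{11}\sigma)\big),\qquad \sigma a_\sigma\|\dot\psi_\sigma\|\le\frac12\sqrt{W_\sigma(x)} .$$
The coordinate $P_\Gamma x$ has speed at most $1$. By (5), the squared speeds of all coordinates sum to at most $C\log|\Gamma|$.

Integrating for finitely many coordinates and passing to the limit yields $\|F(x)-F(y)\|\le C\sqrt{\log|\Gamma|}\,\|x-y\|$. By invariance, $\|x-y\|$ can be replaced by $d_\Gamma(x,y)$.

#### Part 3. The lower bound

Choose representatives with $\|x-y\|=d_\Gamma(x,y)=\delta>0$. We show that $\|F(x)-F(y)\|\ge\varepsilon\delta/500$.

Each of the unit vectors $\psi_\sigma(x),\psi_\sigma(y)$ has distance $\sqrt{1-A_\sigma^2}$ from the line spanned by the other. Therefore, for all $\sigma\in\mathcal D$,
$$\|F(x)-F(y)\|\ge\sigma\max\{a_\sigma(x),a_\sigma(y)\}\sqrt{1-A_\sigma(x,y)^2}. \tag{6}$$
By Lemma B.2(a), there is a largest $\sigma_0\in\mathcal D$ with $A_{\sigma_0}(x,y)<1/2$, and it satisfies $\sigma_0<\delta/2$. Put $\tau=2^{10}\sigma_0$.

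**Case 1: $\delta\ge100\sigma_0$.** Lemma B.2(b), applied at $2\sigma_0$, gives
$$\delta\le2\sqrt{m(x,4\sigma_0)}+2\sqrt{m(y,4\sigma_0)}+12\sigma_0 .$$
So one of the points, say $x$, has $\sqrt{m(x,4\sigma_0)}\ge0.22\,\delta$. By (3), $a_{\sigma_0}(x)\ge\delta/(40\sigma_0)$. Then (6) at $\sigma_0$ gives the lower bound $\delta/50$.

In the remaining cases $\delta<100\sigma_0$, so $10\delta<\tau<512\delta$.

**Case 2: $\max\{\mu(x,\tau),\mu(y,\tau)\}>\varepsilon$.** By (3), one of the two weights at $\sigma_0$ is at least $\varepsilon/4$. Then (6) gives the lower bound $\sqrt3\,\varepsilon\sigma_0/8\ge\varepsilon\delta/500$.

**Case 3: $\mu(x,\tau)\le\varepsilon$ and $\mu(y,\tau)\le\varepsilon$.**

*Step 1: a common approximate stabilizer.* By Lemma B.3, for $z\in\{x,y\}$ and $g\in\Gamma$,
$$\|gz-z\|\le\tau\quad\Longrightarrow\quad\|gz-z\|\le3\varepsilon\tau\le\delta/10. \tag{7}$$
Let $H=\{g:\|gx-x\|\le\tau\}$. By (7), a product of two elements of $H$ moves $x$ by at most $\delta/5$. Hence $H$ is a subgroup.

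An element of $H$ moves $y$ by at most $2\delta+\delta/10\le\tau$, and so by at most $\delta/10$. Averaging over $H$ shows that $P_H$ moves each of $x,y$ by at most $\delta/10$. Thus
$$\|P_H(y-x)\|\ge0.8\,\delta .$$
If $H=\Gamma$, the first coordinate of $F$ finishes the proof. Assume from now on that $H\ne\Gamma$.

*Step 2: the next scale with large error.* Take any $g\notin H$, and let $s\in\mathcal D$ satisfy $s/2<\|gx-x\|\le s$. Then $s>\tau$, and Lemma B.3 gives $\mu(x,s)>1/6>\varepsilon$.

We may therefore define $2\sigma$ as the least element of $\mathcal D$ above $\tau$ with $\mu(x,2\sigma)>\varepsilon$. Every $s$ obtained above is at least $2\sigma$. Together with (3), this gives
$$\sigma\ge\tau,\qquad\mu(x,\sigma)\le\varepsilon,\qquad a_\sigma(x)\ge\varepsilon/4,\qquad\|gx-x\|>\sigma\ \text{ for all }g\notin H. \tag{8}$$

*Step 3: an invariant test function.* Let $v=P_H(y-x)/\|P_H(y-x)\|$. Then $H$ fixes $v$, and $\langle y-x,v\rangle\ge0.8\,\delta$. Define
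$$f(z)=\operatorname{sign}\big(\langle z,gv\rangle-\langle x,v\rangle\big)\quad\text{if }\ \|T_{x,\sigma}(z)-gx\|\le\sigma/2\ \text{ for some }g,$$
and $f(z)=0$ otherwise. If both $g$ and $g'$ qualify, then $g^{-1}g'\in H$ by (8), so $gv=g'v$. Hence $f$ is well defined. It is $\Gamma$-invariant because $T_{x,\sigma}$ is equivariant.

Let $f_0(z)=\operatorname{sign}\langle z-x,v\rangle$ and $\theta=\delta/\sigma\le1/10$. Let $\nu_x,\nu_y$ be the laws of $x+\sigma Z$ and $y+\sigma Z$. Then
$$\int f_0\,d(\nu_y-\nu_x)\ge\mathbb P\big(|\langle Z,v\rangle|\le0.8\,\theta\big)\ge0.6\,\theta .$$
We have $f=f_0$ wherever $\|T_{x,\sigma}(z)-x\|\le\sigma/2$. By Markov's inequality and (8), $\nu_x(f\ne f_0)\le4\varepsilon^2$. Since $\int(d\nu_y/d\nu_x-1)^2d\nu_x=e^{\theta^2}-1$, Cauchy–Schwarz gives
$$\Big|\int(f-f_0)\,d(\nu_y-\nu_x)\Big|\le4\varepsilon\sqrt{e^{\theta^2}-1}\le5\varepsilon\theta .$$
Using the invariance of $f$ and $|f|\le1$, we obtain
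$$\frac\theta2\le\int f\,(p_{y,\sigma}-p_{x,\sigma})\le\|\psi_\sigma(y)-\psi_\sigma(x)\|\,\|\psi_\sigma(y)+\psi_\sigma(x)\|=2\sqrt{1-A_\sigma(x,y)^2}.$$
Now (6) and (8) give $\|F(x)-F(y)\|\ge\sigma\cdot\frac\varepsilon4\cdot\frac\theta4=\varepsilon\delta/16$.

In every case $\|F(x)-F(y)\|\ge\varepsilon\delta/500$. With Part 2 and (1), this proves Theorem 3.1. ∎

### B.2 Proof of Theorem 3.2

For a linear code $\mathcal C\le\mathbb F_2^k$, let $\kappa(\xi)$ be the Hamming distance from $\xi$ to $\mathcal C$.

**Lemma B.4.** *There are absolute constants $\alpha,\gamma>0$ with the following property. For all large $n$ there are $k\ge n/10^5$, a linear code $\mathcal C\le\mathbb F_2^k$, and simple graphs $(X_\xi)_{\xi\in\mathbb F_2^k}$ on $n$ nodes such that:*

1. *Every nonzero word of $\mathcal C^\perp$ has weight at least $\gamma k$, and $\dim\mathcal C^\perp\ge k/6$.*
2. *For uniform $\xi$, we have $\mathbb P(\kappa(\xi)\le\alpha k)\le2^{-k/12}$.*
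3. *For $\Gamma_0\le\Gamma\le S_n$, we have $2\kappa(\xi+\zeta)\le d_\Gamma(X_\xi,X_\zeta)^2\le32\,\kappa(\xi+\zeta)$.*

*Proof.* **A frame that fixes the blocks.** For each pair of distinct blocks, toss a fair coin to include either all edges between them or none. We claim that, with positive probability, every $\pi\notin\Gamma_0$ changes this graph on at least $n/800$ pairs of nodes.

Let $B(i)$ be the block of node $i$, and suppose that $\pi$ moves $t\ge1$ nodes out of their blocks. For each such node $i$, all but at most 12 nodes $j$ satisfy
$$B(j)\notin\{B(i),B(\pi i)\},\qquad B(\pi j)\ne B(\pi i).$$
For these $j$, the pairs $\{i,j\}$ and $\{\pi i,\pi j\}$ are governed by different coins. This gives at least $t(n-12)/2$ comparisons of two coins. Each coin occurs in at most 32 comparisons, so for large $n$ we can greedily select $tn/200$ or more that share no coin.

By Hoeffding's inequality, at least a quarter of the selected comparisons disagree, except with probability $e^{-tn/1600}$. The comparisons depend only on the map $i\mapsto B(\pi i)$, for which there are at most $n^{2t}$ choices. A union bound over these maps and over $t$ proves the claim. Fix such a frame.

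**The code.** By Gallager [1963], there is $\gamma>0$ such that, for every large multiple $s$ of 6, some binary linear code of length $s$ and distance at least $\gamma s$ has an $(s/2)\times s$ parity-check matrix with three ones per column and six per row. Choose $s$ so that $k=3s$ lies in $[n/10^5,\,2n/10^5]$.

Assign a separate block of size four to each column and each row, and identify these blocks with $\mathbb F_2^2$. Each of the $k$ ones of the matrix defines a *link* $e=(A,B)$ from a column block to a row block. Give the three links at each column block the three distinct nonzero linear forms $\ell_e$ on $\mathbb F_2^2$. Let $\ell$ be one fixed nonzero form, and set
$$\mathcal C=\Big\{\big(\ell_e(t_A)+\ell(t_B)\big)_{e=(A,B)}\ :\ \text{one }t_A\in\mathbb F_2^2\text{ for each assigned block }A\Big\}.$$
The only linear relation among the three nonzero forms is that their sum vanishes. So a word lies in $\mathcal C^\perp$ exactly when it is constant on the links of each column and has even sum on the links of each row. Thus $\mathcal C^\perp$ is Gallager's code with every bit repeated three times, which proves item 1.

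Let $\alpha<1/2$ have binary entropy $1/12$. At most $|\mathcal C|\,2^{k/12}\le2^{11k/12}$ words lie within distance $\alpha k$ of $\mathcal C$. This proves item 2.

**The graphs.** To form $X_\xi$, modify the frame on each link $e=(A,B)$: join $a\in A$ to $b\in B$ exactly when $\ell_e(a)+\ell(b)=\xi_e$. The degrees do not depend on $\xi$.

Translating each assigned block $A$ by $t_A$ is an element of $\Gamma_0$, and it adds the corresponding codeword to $\xi$. Changing one bit of $\xi$ changes 16 pairs of nodes, hence 32 entries of the Laplacian. This gives the upper bound in item 3.

For the lower bound, it suffices to show that $\pi X_\xi$ and $X_\zeta$ differ on at least $\kappa(\xi+\zeta)$ pairs, for every $\pi\in S_n$.

Each $X_\xi$ differs from the frame on at most $16k$ pairs. So if $\pi\notin\Gamma_0$, there are at least $n/800-32k\ge k$ differences.

If $\pi\in\Gamma_0$, let $t_A$ be the image of the origin of block $A$. Suppose the two graphs agree on a link $e=(A,B)$. Examining the pair of origins gives $\ell_e(t_A)+\ell(t_B)=\xi_e+\zeta_e$. By the definition of $\kappa$, this equation fails for at least $\kappa(\xi+\zeta)$ links, and each of them contains a difference. ∎

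We use the following random walk on $Q=\mathbb F_2^k/\mathcal C$. At each step it stays put with probability $1/2$, and otherwise adds a uniformly random basis vector. Its eigenfunctions are the characters indexed by $\omega\in\mathcal C^\perp$, with eigenvalues $1-|\omega|/k$. By item 1,
$$\text{every nonconstant character has eigenvalue in }[0,1-\gamma]. \tag{9}$$

*Proof of Theorem 3.2.* Suppose an embedding multiplies all distances by factors in $[1,D]$. Its restriction to the graphs $X_\xi$ defines a Hilbert-valued function $f$ on $Q$. Let $\xi,\zeta$ be independent and uniform, and let $\xi'$ be one step of the walk from $\xi$. Parseval's identity and (9) give the middle inequality in
$$32D^2\ge\mathbb E\|f(\xi)-f(\xi')\|^2\ge\gamma\,\mathbb E\|f(\xi)-f(\zeta)\|^2\ge2\gamma\alpha k\,(1-2^{-k/12}).$$
The outer inequalities follow from items 2 and 3 of Lemma B.4. Hence $D\ge c_0\sqrt n$. ∎

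### B.3 Proof of Corollary 3.3

Put $z=\Phi(L_q)$, $z_j=\Phi(L_{G_j})$ and $s_j=\|z_j-z_i\|$. Theorem 3.1 gives $\|z-z_i\|\le\Delta/4$, and $s_j\ge\Delta$ for $j\ne i$. Hence
$$\|z-z_j\|^2-\|z-z_i\|^2\ge s_j^2-s_j\Delta/2\ge s_j^2/2 ,$$
so $w_j(q)\le e^{-\beta s_j^2/2}$. Summing over $j\neq i$ gives the first bound.

The function $se^{-\beta s^2/2}$ decreases for $s\ge\Delta$. Therefore $\sum_jw_j(q)s_j\le N\Delta e^{-\beta\Delta^2/2}$, which gives the second bound. The spectral claim follows from the Hoffman–Wielandt inequality, since $\|\lambda(G_j)-\lambda(G_i)\|\le d_\Gamma(G_j,G_i)\le s_j$. ∎

### B.4 Proof of Theorem 3.4

**Upper bound.** Given $r$, define $\sigma$ and $\eta$ by
$$8\sigma^2=\frac{(c^2-1)r^2}{\log(2|\Gamma|)},\qquad\eta=(2|\Gamma|)^{-1/(c^2-1)}.$$
By Lemma B.2(a), $A_\sigma\ge\eta$ at distance at most $r$, and $A_\sigma\le\eta/2$ at distance greater than $cr$.

There are at most $2^{n^2}$ unit vectors $\psi_\sigma(L_G)$. By the Johnson–Lindenstrauss lemma, a linear map into $O(n^2/\eta^2)$ dimensions preserves all their inner products within $\eta/5$. Use the composition for both encoders. Near pairs then score at least $0.8\eta$, and far pairs at most $0.7\eta$.

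**Lower bound.** We use the following theorem of Forster [2002]. Suppose a finite family of at least $R$ vectors in $\mathbb R^R$ has every $R$ members linearly independent. Then an invertible linear map, followed by normalization to unit length, makes the average of $vv^\top$ over the family equal to $I/R$.

Take the graphs of Lemma B.4 and put $t=\lfloor\alpha k/(16c^2)\rfloor$. If $t=0$, then $n/c^2$ is bounded and the claim holds for small $c_0$. Otherwise let $r=\sqrt{32t}$.

Call $(\xi,\zeta)\in Q^2$ *near* if $\kappa(\xi+\zeta)\le t$, and *far* if $\kappa(\xi+\zeta)>\alpha k$. Near pairs have graph distance at most $r$, and far pairs have graph distance greater than $cr$.

Suppose encoders of width $M$ have resolution $(r,c)$. For each $\xi$, some threshold lies strictly between its near scores and its far scores. Absorb this threshold into one extra coordinate, and put $R=M+1$. We obtain vectors $u_\xi,v_\zeta\in\mathbb R^R$, indexed by $Q$, whose inner products are positive on near pairs and negative on far pairs.

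If $R>|Q|\ge2^{k/6}$, we are done. Otherwise, perturb the $v_\zeta$ into general position without changing these signs. Apply Forster's map to the $v_\zeta$, apply its inverse transpose to the $u_\xi$, and normalize. All vectors now have unit length and the signs are unchanged. For independent uniform $\xi,\zeta$,
$$\mathbb E|\langle u_\xi,v_\zeta\rangle|\ge\mathbb E\langle u_\xi,v_\zeta\rangle^2=1/R .$$
Such a pair is far except with probability $2^{-k/12}$, so
$$\mathbb E\langle u_\xi,v_\zeta\rangle\le-1/R+2\cdot2^{-k/12}.$$

Now let $\xi'$ be obtained from $\xi$ by $t$ steps of the walk. The pair $(\xi,\xi')$ is always near, so $\mathbb E\langle u_\xi,v_{\xi'}\rangle\ge0$. By (9), Parseval's identity and Cauchy–Schwarz,
$$\big|\mathbb E\langle u_\xi,v_{\xi'}\rangle-\mathbb E\langle u_\xi,v_\zeta\rangle\big|\le e^{-\gamma t}.$$
Combining these estimates gives
$$\frac1{M+1}\le e^{-\gamma t}+2\cdot2^{-k/12}.$$
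Since $k\ge n/10^5$ and $t\ge\alpha k/(16c^2)-1$, we conclude that $M\ge c_0\exp(c_0n/c^2)$. ∎

## References

- I. Agarwal, O. Regev and Y. Tang. Nearly optimal embeddings of flat tori. APPROX/RANDOM, 2020.
- B. Blum-Smith, H. Derksen, D. G. Mixon, Y. Qaddura and B. Vose. Estimating the Euclidean distortion of an orbit space. Preprint, 2025.
- J. Cahill, J. W. Iverson and D. G. Mixon. Towards a bilipschitz invariant theory. *Appl. Comput. Harmon. Anal.*, 2024.
- J. Cahill, J. W. Iverson, D. G. Mixon and D. Packer. Group-invariant max filtering. *Found. Comput. Math.*, 2025.
- J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- A. Dahan, M. Grohe, D. Neuen and T. Novotný. Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584, 2026.
- J. Ding and Z. Li. A polynomial-time iterative algorithm for random graph matching with nonvanishing correlation. *Math. Oper. Res.*, 2025.
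- P. Erdős and A. Rényi. Asymmetric graphs. *Acta Math. Acad. Sci. Hungar.*, 1963.
- S. Eriksson-Bique. Quantitative bi-Lipschitz embeddings of bounded-curvature manifolds and orbifolds. *Geom. Topol.*, 2018.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.
- R. G. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.
- D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- I. Haviv and O. Regev. The Euclidean distortion of flat tori. *J. Topol. Anal.*, 2013.
- J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *PNAS*, 1982.
- S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 2006.
- R. Krauthgamer, J. R. Lee, M. Mendel and A. Naor. Measured descent: a new embedding method for finite metrics. *Geom. Funct. Anal.*, 2005.
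- D. Krotov and J. J. Hopfield. Dense associative memory for pattern recognition. NeurIPS, 2016.
- J. Liu, W. Wang, Q. Tian and W. Wang. Cluster-graph edit distance: optimal explicit embeddings, metric proxies, and complexity. arXiv:2608.17990, 2026.
- D. G. Mixon and Y. Qaddura. Injectivity, stability, and positive definiteness of max filtering. Preprint, 2022.
- R. O'Donnell, J. Wright, C. Wu and Y. Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. SODA, 2014.
- H. Ramsauer et al. Hopfield networks is all you need. ICLR, 2021.
- A. A. Razborov and A. A. Sherstov. The sign-rank of AC⁰. *SIAM J. Comput.*, 2010.
- Z. Shi. Graph memory: spectral associative memory via Dirichlet energy. arXiv:2609.32365, 2026.
- O. Weller, M. Boratko, I. Naim and J. Lee. On the theoretical limitations of embedding-based retrieval. Preprint, 2025.
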